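# Neural SDE Rearrangements - Programming a random residual network by reordering its layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A residual network whose i.i.d. parameters shrink with the depth $L$ converges to a diffusion process. We ask what the same layers compute in a different order, when each is used once and moves only within a window of $k$ consecutive layers. For activations such as swish and GELU, at any fixed width $d\ge2$, reordering approximates every orientation-preserving diffeomorphism if and only if $k\to\infty$, however slowly. For tanh, nonlinear maps first appear at a sharp threshold $k=c_*\log L$, and all volume-preserving diffeomorphisms are obtained, up to a scalar factor, once $k/\log L\to\infty$.

## 1 Introduction

This work concerns the functions that a random residual network can compute when the only thing we may choose is the order of its layers. No weight is modified, and no layer is dropped or repeated. The network is that of Peluchetti and Favaro [14], who let the parameter variance decay like $1/L$ and obtained a diffusion in the limit. A shuffle that ignores the weights leaves the law of the network unchanged, so order plays no part in their theorem. However, $L$ increments of size $L^{-1/2}$ have a bounded sum only through cancellation, like the terms of a conditionally convergent series, and such a series can be rearranged to have other sums [17]. We look for the corresponding theorem for networks, and ask how far the layers have to travel.

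Informally, exchanging two neighbouring layers changes the network by a commutator of size $1/L$, which is as much as one layer contributes to the drift. Local reordering therefore acts as a control on the limiting diffusion. For permutations inside windows of $k$ layers we show that: i) if the activation has nonzero second derivative at the origin, a window length independent of the depth suffices for any given target and accuracy; ii) for tanh, all bounded rearranged networks are asymptotically affine up to a sharp threshold of order $\log L$; iii) windows much longer than $\log L$ make tanh networks universal approximators too.

## 2 Rearranged Neural SDEs

### 2.1 Diffusion Limits and the Order of the Layers

Fix a width $d\ge2$ and let $\delta=L^{-1/2}$. Layer $l\in\{1,\dots,L\}$ is the map

$$f_l(x)=x+\phi(\delta V_l(x)),\qquad V_l(x)=W_lx+b_l, \tag{1}$$

with $\phi$ applied coordinatewise. Under the assumptions below, the diffusion limit of [14, 15] is

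$$dx_t=d\mathsf W_t\,x_t+d\mathsf b_t+\tfrac12\phi''(0)(\sigma_b^2+\sigma_w^2|x_t|^2)\mathbf 1\,dt,\qquad t\in[0,1],$$

where $\mathsf W,\mathsf b$ are Brownian motions and $\mathbf 1=(1,\dots,1)$. When $\phi''(0)=0$ its output is an affine function of the input.

Write $[u,v]=(\nabla u)v-(\nabla v)u$ for vector fields. To second order in $\delta$, the composition of $n$ layers depends on their order $\pi$ only through the area term

$$\frac{\delta^2}{2}\sum_{i<j}[V_{\pi(j)},V_{\pi(i)}].$$

This is typically of size $\delta^2n$, but a well-chosen order makes it of size $\delta^2n^2$.

### 2.2 Assumptions and Admissible Reorderings

**Assumption 2.1** (Parameters). *The entries of all $W_l$ and $b_l$ are independent, with laws $\mathcal N(0,\sigma_w^2)$ and $\mathcal N(0,\sigma_b^2)$ respectively, where $\sigma_w,\sigma_b>0$.*

**Assumption 2.2** (Activation). *The function $\phi$ is Lipschitz, $\phi(0)=0$, $\phi'(0)=1$, and $\phi$ is of one of two types:*

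- *quadratic type: $\phi\in C^3$ and $\kappa:=\phi''(0)/2\ne0$;*
- *cubic type: $\phi\in C^7$ is odd and $\kappa:=\phi'''(0)/6\neq0$.*

Any nonzero value of $\phi'(0)$ can be absorbed into $\sigma_w$ and $\sigma_b$. Swish and GELU are then of quadratic type, while tanh and erf are of cubic type.

Given $k=k_L$, let $\mathfrak S_k$ be the set of permutations of $\{1,\dots,L\}$ that preserve each *window* $\{1,\dots,k\},\{k+1,\dots,2k\},\dots$, the last of which may be shorter. Put

$$F^\pi=f_{\pi(L)}\circ\dots\circ f_{\pi(1)},$$

and write $\|\cdot\|_K$ for the supremum norm on $K$. A map $g:\mathbb R^d\to\mathbb R^d$, possibly random and depending on $L$, is *reachable* if for every compact $K$

$$\min_{\pi\in\mathfrak S_k}\|F^\pi-g\|_K\to0\quad\text{in probability as }L\to\infty .$$

### 2.3 Rearrangement Theorems

**Theorem 2.1.** *Let $\phi$ be of quadratic type. All smooth orientation-preserving diffeomorphisms of $\mathbb R^d$ are reachable if and only if $k_L\to\infty$.*

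For the cubic type, let $SA_d$ be the group of affine maps of determinant one, and let $S_q(x)=x+qx_1^3e_d$. The scalar

$$s_L=\Big|\prod_{l\le L}\det(I+\delta W_l)\Big|^{1/d}$$

does not depend on the order and has a log-normal limit. With $H=\operatorname{diag}(3,0,\dots,0,-1)$, define

$$\beta=\lim_{n\to\infty}\frac1{2n^2}\,\mathbb E\max_{\pi}\sum_{1\le i<j\le n}\operatorname{tr}\big(H[W_{\pi(j)},W_{\pi(i)}]\big),\qquad c_*=\frac2\beta, \tag{2}$$

where the maximum is over all orders of $n$ matrices.

**Theorem 2.2.** *Let $\phi$ be of cubic type.*

*(i) If $\limsup k_L/\log L<c_*$, then for every closed ball $K$ of positive radius and every $R<\infty$,*

$$\max_{\pi\in\mathfrak S_k:\ \|F^\pi\|_K\le R}\ \ \inf_{G\text{ affine}}\|F^\pi-G\|_K\to0\quad\text{in probability},$$

*an empty maximum being zero.*

*(ii) If $\liminf k_L/\log L>mc_*$ for an integer $m\ge1$, then $s_Lg$ is reachable for every*

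$$g=g_m\circ S_{q_m}\circ g_{m-1}\circ\dots\circ S_{q_1}\circ g_0,\qquad g_j\in SA_d,\quad q_j\in\mathbb R .$$

*(iii) If $k_L/\log L\to\infty$, then $s_Lg$ is reachable for every smooth diffeomorphism $g$ with $\det\nabla g\equiv1$.*

**Proposition 2.3.** *For $d=2$, $c_*=4/\sigma_w^2$. For every $d\ge2$, $2/(3\sigma_w^2)<c_*\le4/\sigma_w^2$.*

The proofs are in the Appendix. By a diagonal argument, Theorem 2.1 gives for each target, compact set, accuracy and confidence a single $k$ that works at all large depths. Parts (i) and (ii) of Theorem 2.2 show that $c_*\log L$ is the exact threshold for nonlinearity. With the scaling $\sigma_w^2=1/d$ of [14], it is $8\log L$ at width two and is comparable to $d\log L$ at every width.

Universal approximation in the usual sense follows. In the setting of Theorem 2.1 with $k_L\to\infty$, or of Theorem 2.2(iii), any continuous $f:[0,1]^p\to\mathbb R^{d-p}$ is approximated by the last $d-p$ coordinates of some $F^\pi(\cdot,0)$. Indeed, we may take $f$ smooth and use $g(u,y)=(u,y+f(u)/s)$. For the quadratic type take $s=1$. For the cubic type take the point $s$ nearest to $s_L$ in a fine finite grid.

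The constant $c_*$ has a simple explanation. If the linear part of the network has reached the matrix $A$, the cubic term of $\phi$ has an effect of size $\|A\|^3\|A^{-1}\|/L$, measured in input coordinates. Reordering can increase $\log(\|A\|^3\|A^{-1}\|)$ at speed $\beta k$, and no faster. The distortion must be created and then undone, so half of the depth is available, and the threshold is $\beta k/2=\log L$.

## 3 Related Work and Conclusions

The closest universality theorem we know is due to Cai, Chen and Qiao [5], following experiments in [16]. They permute the scalar output weights of a wide shallow ReLU network and approximate functions of one variable. Here the width is fixed, the inputs are multivariate, whole layers stay intact, and we also prove lower bounds on the reordering needed. Pruning theorems such as [11] also keep the random weights, but may discard any of them. Reordering of trained residual networks has been studied experimentally in [19, 13]. For products of matrix exponentials with steps $1/L$, it is shown in [4, 3] that most orders give nearly the same product. Our results concern the exceptional orders at steps $L^{-1/2}$.

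Several ingredients are borrowed. Nonstandard approximations of Brownian motion are known to create Lie-bracket drifts [12, 18, 9]. There the interpolating path is designed freely, whereas we must build it from the given increments. That affine fields together with a nonlinear field generate a universal family is a theme of [7, 8, 6], and Lemma B.1 is a real version of the Andersén–Lempert argument [1, 2]. Lemma B.2 is Young's estimate [20] at the critical exponent.

The diffusion limit thus describes one ordering of a set of layers whose nearby orderings approximate arbitrary functions. We have not determined $c_*$ in closed form for $d\ge3$, nor whether longer windows remove the volume constraint in Theorem 2.2(iii).

## A Areas and Rearranged Products

We write w.h.p. for "with probability tending to one", and $\tilde O(a)$ for a quantity bounded by $a(\log L)^C$. Constants never depend on $L$ or $\pi$. Powers of vectors are coordinatewise, and $\mathcal P_j$ is the space of polynomial vector fields of degree at most $j$. An affine map $G$ with linear part $A$ is identified with its $(d+1)\times(d+1)$ matrix. It acts on fields by $G^*Q=A^{-1}Q\circ G$.

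We make two reductions. First, the negative statements only concern $k=O(\log L)$. For the positive ones we replace $k$ by $\min(k,\lceil\log^2L\rceil)$, which preserves their hypotheses, and subdivide the windows. So we assume that $k=O(\log^2L)$, that all windows have length less than $2k$, and that all but the last have length at least $k$. Second, we replace $V_l$ by $0$ when $\|V_l\|>\log L$. This keeps its law symmetric and w.h.p. changes nothing.

The linearized network is

$$G_l=(\mathrm{id}+\delta V_{\pi(l)})\circ\dots\circ(\mathrm{id}+\delta V_{\pi(1)}),\qquad A_l=\nabla G_l .$$

Let $s_l=(\det A_l)^{1/d}$ and let $D_l$ be the dilation $x\mapsto s_lx$. At window ends $s_l$ does not depend on $\pi$, and inside a window $\log s_l$ moves by $\tilde O(\delta)$. By Donsker's theorem, $s_{\lfloor tL\rfloor}$ converges in law to a positive continuous process $s(t)$ with $s(0)=1$.

To record cubic terms we use the Lie group $\mathcal G$ of pairs $(G,P)$, with $G$ affine, $\det A>0$ and $P\in\mathcal P_3$. Its product is

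$$(G,P)(G',P')=(GG',\,AP'+P\circ G'),$$

which is composition of the maps $G+\varepsilon P$ modulo $\varepsilon^2$. We identify $G$ with $(G,0)$. Let $\mathcal G'$ be the subgroup $\det A=1$, and let $\mathfrak g,\mathfrak g'$ be the Lie algebras. The function $N(G,P)=A^{-1}P$ satisfies

$$N(MM')=N(M')+(G')^*N(M),\qquad M'=(G',P'). \tag{3}$$

Attach to layer $l$ the element $(\mathrm{id}+\delta V_l,\delta V_l^3)$, and let $M_l$ be the product of the first $l$ of these in the order $\pi$. Its affine part is $G_l$.

Put $X_l=(V_l,V_l^3)\in\mathfrak g$. These are i.i.d. and centred. Their support, before truncation, spans $\mathfrak g$: homogeneity separates the two components, and cubes of affine functions span the polynomials of degree at most three. Also $[\mathfrak g,\mathfrak g]=\mathfrak g'$. Indeed, commutators of matrices give the traceless matrices, brackets with $x\mapsto x$ give the translations and all homogeneous $P$ of degree other than one, and brackets with translations give degree one.

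By the Baker–Campbell–Hausdorff formula, the product over a window is

$$\exp\Big(\delta\sum X_i+\delta^2\sum Y(X_i)+\delta^2\mathcal A^\pi+\tilde O(\delta^3)\Big),\qquad \mathcal A^\pi=\frac12\sum_{i<j}[X_{\pi(j)},X_{\pi(i)}], \tag{4}$$

where $Y$ is a fixed quadratic map. For a linear form $\lambda$ on $\mathfrak g'$ and a window of $n\ge2$ untruncated layers, set

$$h_n(\lambda)=\frac{\mathbb E\max_\pi\lambda(\mathcal A^\pi)}{n(n-1)}.$$

Truncation changes this by $o(1)|\lambda|$, uniformly in $n$.

**Lemma A.1** (Attainable Areas). *The functions $h_n$ decrease to a norm $h$, the support function of a symmetric compact convex neighbourhood $\mathcal K$ of $0$ in $\mathfrak g'$. In particular the limit (2) exists. For every $\beta'<\beta$ there are $\eta>0$ and $(U,P)\in(1-\eta)\mathcal K$ such that:*

- *$U=\operatorname{diag}(u_1,\dots,u_d)$ with $u_1>\dots>u_d$ and $3u_1-u_d>\beta'$;*
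- *$P$ does not contain the monomial $x_1^3e_d$.*

*Proof.* Reversing the order changes the sign of $\mathcal A^\pi$, so $h_n$ is a seminorm. The area of $n+1$ ordered layers is $1/(n-1)$ times the sum of the $n+1$ areas obtained by deleting one layer. Hence $h_{n+1}\le h_n$.

If $\lambda\ne0$, there are disjoint sets $B,B'$ of positive probability with $\lambda([x',x])\ge c>0$ for $x\in B$, $x'\in B'$. List the layers in $B$ first, then those in $B'$, then the rest. Exchanging the first two groups changes $\lambda(\mathcal A^\pi)$ by at least $cn(n-1)\mathbb P(B)\mathbb P(B')$ in expectation. Therefore $h(\lambda)>0$.

By (2), $\beta$ is the maximum on $\mathcal K$ of $3W_{11}-W_{dd}$, where $W$ is the linear part of the first component. The law of $X_l$, and hence $\mathcal K$, is invariant under conjugation by signed permutation matrices. Average a maximizer over the diagonal sign matrices. Its first component becomes a diagonal matrix, and its second component loses all monomials $x_i^3e_j$ with $i\ne j$. Sorting the diagonal by a permutation of coordinates does not decrease $3W_{11}-W_{dd}$. Finally, shrink this element slightly and perturb its diagonal to make the inequalities strict. □

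**Lemma A.2** (Steering). *Suppose $k\to\infty$. Let $l(t)$ be the last window end not exceeding $tL$, with $l(0)=0$. Let $\Gamma_t\in\mathcal G'$ solve*

$$\dot\Gamma_t\Gamma_t^{-1}=k\operatorname{Ad}(D_{l(t)}^{-1})\,\omega_t,\qquad\Gamma_0=\mathrm{id},$$

*where $\omega_t$ is a function of $L$, $t$ and $s_{l(t)}$. Assume that, for a fixed $\eta>0$, w.h.p. $\omega_t\in(1-\eta)\mathcal K$ for all $t$. Then there is a reordering within the windows such that*

$$M_l=D_lE_l\Gamma_{l/L},\qquad\max_l\operatorname{dist}(E_l,\mathrm{id})\to0\quad\text{in probability}.$$

A deterministic velocity $\dot\Gamma\Gamma^{-1}$ that is bounded uniformly in $L$ always meets the assumption, since then $\omega\to0$ uniformly in probability.

*Proof.* Define $E_l\in\mathcal G'$ by the displayed identity and fix an inner product on $\mathfrak g'$. At the start of a window, with current values $D$ and $E$, put

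$$Z=\log E,\qquad\lambda=\langle Z/|Z|,\operatorname{Ad}(D^{-1})\,\cdot\,\rangle .$$

Order the window so as to minimize $\lambda(\mathcal A^\pi)$. Use any order if $Z$ is zero or undefined.

Fix a large $R$ and then a small $r>0$. Stop at the first window start at which $|Z|\ge2r$, or $s_l\notin[1/R,R]$, or $\omega$ will leave $(1-\eta)\mathcal K$ during that window. Before this time, a window of length $n\ge k$ replaces $E$ by $e^\xi Ee^{-\xi'}$, where by (4)

$$\operatorname{Ad}(D)\xi=\delta S+\delta^2\mathcal A^\pi+\delta^2Y'+\tilde O(\delta^3),\qquad\operatorname{Ad}(D)\xi'=\delta^2nk\,\bar\omega+\tilde O(\delta^3).$$

Here $\bar\omega\in(1-\eta)\mathcal K$ is the average of $\omega$ over the window. The vector $S$ is the projection of $\sum X_i$ on $\mathfrak g'$ along the generator of dilations. The term $Y'$ consists of the projection of $\sum Y(X_i)$ and a quadratic function of $\sum X_i$. Conditionally on the past, $\mathbb ES=0$ and $\mathbb E|S|^2+\mathbb E|Y'|=O(k)$. Moreover,

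$$\mathbb E\lambda(\mathcal A^\pi)-nk\lambda(\bar\omega)\le-n(n-1)h(\lambda)+(1-\eta)nk\,h(\lambda)+o(k^2)\le-c k^2,$$

with $c>0$ depending on $R$ and $\eta$ but not on $r$.

Let $y=(|Z|-r)_+$ and $\Psi(E)=y^4$, a $C^3$ function near the identity. Taylor's formula gives

$$\Delta\Psi=4y^3\langle Z/|Z|,J\xi-J'\xi'\rangle+O\big(y^2(|\xi|^2+|\xi'|^2)\big)+\tilde O(\delta^3),$$

where the linear maps $J,J'=I+O(r)$ depend only on $E$. For $r$ small and $L$ large it follows that

$$\mathbb E\,\Delta\Psi\le\delta^2(-ck^2y^3+Cky^2)+\tilde O(\delta^3)\le C'\delta^2/k+\tilde O(\delta^3).$$

There are at most $L/k$ such windows. So the stopped value of $\Psi$ has expectation $O(k^{-2})+\tilde O(\delta)$, and the probability of stopping with $|Z|\ge2r$ tends to zero. Inside any window, including the last, $E$ moves by $\tilde O(\delta)$. Since $\max_l|\log s_l|$ is tight, taking $R$ large and $r$ small concludes the proof. □

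For an invertible affine map put $\rho(G)=\|G\|^3\|A^{-1}\|$. This quantity is submultiplicative.

**Lemma A.3** (Speed Limit). *Suppose the windows have length $k\asymp\log L$, except possibly the last. For every $\eta>0$, w.h.p., for all $\pi\in\mathfrak S_k$ and all $0\le a,b\le L$,*

$$\log\rho(G_bG_a^{-1})\le\beta k|b-a|/L+\eta\log L .$$

*Proof.* Fix a small $\tau>0$ and group the windows into stretches of $\nu=\lceil\tau L/k^2\rceil$ windows. There are $O(k/\tau)$ stretches.

In the original order, the partial products of the linearized layers in a stretch form a martingale. Its distance from the identity has fourth moment $O(\tau^2/k^2)$. By Doob's inequality and a union bound, w.h.p. all products of consecutive layers within a stretch, in the original order, are $\mathrm{id}+O(k^{-1/8})$.

For orthonormal $v,w$, let $\lambda_{v,w}=3v^\top Wv-w^\top Ww$. Rotation invariance of $W_l$ gives $h(\lambda_{v,w})=\beta$. The area $\mathcal A^{\rm id}$ in the original order is centred. By Chebyshev's inequality and a finite net of pairs $(v,w)$, w.h.p. every stretch satisfies, uniformly in $(v,w)$,

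$$\delta^2\sum_{\text{windows}}\max_\pi|\mathcal A^\pi|\le C\tau,\qquad\delta^2\sum_{\text{windows}}\max_\pi\lambda_{v,w}(\mathcal A^\pi-\mathcal A^{\rm id})\le\tau\beta+o(1).$$

The union bound is valid because both sums have variance $O(1/\nu)$.

By (4), reordering a window adds to its affine product the affine component of $\delta^2(\mathcal A^\pi-\mathcal A^{\rm id})$, up to $\tilde O(\delta^3)$. Expand the product over a stretch in these perturbations. For every $\pi$ it equals

$$x\mapsto x+Wx+b,\qquad\text{up to an affine error }O(\tau^2)+o(1),$$

where $|W|+|b|=O(\tau)$, $\operatorname{tr}W=0$, and $\lambda_{v,w}\le\tau\beta+o(1)$ for all orthonormal $v,w$. Thus the extreme eigenvalues $\mu_+\ge0\ge\mu_-$ of the symmetric part of $W$ satisfy $3\mu_+-\mu_-\le\tau\beta+o(1)$.

Transport a point $x$ by this product and a nonzero vector $\zeta$ by the inverse transpose of its linear part. The quantity

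$$\tfrac32\log(\tau^{-2}+|x|^2)+\log|\zeta|$$

then increases by at most $3\mu_+-\mu_-+O(\tau^2)+o(1)$. Sum over the at most $k(b-a)/(\tau L)$ full stretches between $a<b$. The two incomplete stretches contribute $O(1)$, by the same expansion. Taking suprema over initial $|x|\le1$ and $|\zeta|=1$ gives

$$\log\rho(G_bG_a^{-1})\le(\beta+O(\tau)+o(1))\,k(b-a)/L+O_\tau(1).$$

For $b<a$ the products are inverted. This replaces $(W,b)$ by its negative, and the same argument applies because $h(-\lambda)=h(\lambda)$. Choose $\tau$ small. □

## B Proof of the Main Theorems

Let $x_l$ be the state after $l$ rearranged layers and let $\psi(y)=\phi(y)-y$. For an invertible affine map $G^\circ$, call $\hat G_l=G_lG^\circ$ a *frame*, and write $\hat A_l$ for its linear part. By (1), the coordinates $z_l=\hat G_l^{-1}x_l$ satisfy

$$z_l-z_{l-1}=\hat A_l^{-1}\psi\big(\delta V_{\pi(l)}(\hat G_{l-1}z_{l-1})\big). \tag{5}$$

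**Lemma B.1.** *On each compact set, a smooth orientation-preserving diffeomorphism $g$ of $\mathbb R^d$ is a uniform limit of compositions of flows of fields in $\mathcal P_2$. If $\det\nabla g\equiv1$, it is a uniform limit of compositions of maps $S_q$ and elements of $SA_d$.*

*Proof.* In either case, call a field admissible if its flow maps are such limits on every compact set where they are defined. By the Lie–Trotter product and commutator formulas, the admissible fields form a Lie algebra. It is invariant under $SA_d$, and it contains the divergence-free affine fields, $x_1^2e_2$ and $x_2^2e_1$. In the second case the last two are brackets of conjugates of $x_1^3e_d$ with translations.

Bracketing $x_1^me_2$ with $x_2^2e_1$, and then twice with $x_1e_2$, gives a nonzero multiple of $x_1^{m+1}e_2$. The divergence-free homogeneous fields of a given degree form an irreducible $SL_d$-module, by Pieri's rule [10, §15.3]. Hence all divergence-free polynomial fields are admissible.

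In the first case $[x_1^2e_1,x_2^me_1]$ is admissible as well, and it has divergence $2x_2^m$. Powers of linear forms span the polynomials, so in this case all polynomial fields are admissible.

After composing with an affine map we may assume $g(0)=0$ and $\nabla g(0)=I$. The isotopy $g(tx)/t$ joins the identity to $g$. It is generated by a smooth time-dependent field, which is divergence-free in the second case. Freeze this field on short time intervals, and approximate it in $C^1$ on a large cube by polynomial fields $p$. In the second case subtract the small correction $e_1\int_0^{x_1}\operatorname{div}p$. The resulting flows converge to $g$. □

*Proof of Theorem 2.1.* **Sufficiency.** We use the following stability fact. Suppose that $\mathcal P_2$-valued paths $P^n$ have uniformly bounded variation and converge uniformly to $\int_0^tQ_u\,du$, where $Q$ is bounded and its flow exists on $K$ up to time one. Then the solutions of $dz=dP^n(z_-)$ converge to that flow uniformly on $K$, even in the presence of errors of total size $o(1)$. Indeed, while $z$ is bounded it has bounded variation, so $\int(dP^n-Q\,dt)(z_-)\to0$ by integration by parts, and Gronwall's lemma applies.

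For $\gamma\in SA_d$ with linear part $A$, set $v(\gamma)=A^{-1}\mathbf 1$ and $q(\gamma)(z)=|\gamma z|^2A^{-1}\mathbf 1$. Fix a Lipschitz loop $\Gamma$ in $SA_d$ based at the identity. Apply Lemma A.2 and use the frame $G_l$. Then $G_{\lfloor tL\rfloor}$ converges in law to $s(t)\Gamma_t$. By the law of large numbers, uniformly in $t$ and $\pi$,

$$\delta^2\sum_{l\le tL}V_{\pi(l)}(x)^2\to t(\sigma_b^2+\sigma_w^2|x|^2)\mathbf 1$$

as polynomials in $x$, and $\delta^2\sum\|V_l\|^2$ converges. Since $\psi(y)=\kappa y^2+O(|y|^3)$, the stability fact applies to (5) along a Skorokhod representation. Thus $z_{\lfloor tL\rfloor}$ converges to the solution of

$$\dot z=\kappa\sigma_b^2s(t)^{-1}v(\Gamma_t)+\kappa\sigma_w^2s(t)\,q(\Gamma_t)(z), \tag{6}$$

uniformly on $K$, on the event that this solution exists up to time one for all inputs in $K$.

We claim that the convex hull $\mathcal C$ of the pairs $(v(\gamma),q(\gamma))$ is all of $\mathbb R^d\times\mathcal P_2$. Composing $\gamma$ on the left with rotations preserves $|\gamma z|$ and moves $v(\gamma)$ over the ellipsoid $|Av|=\sqrt d$. So $(v,|\gamma z|^2v)\in\mathcal C$ whenever $|Av|\le\sqrt d$.

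Given a nonconstant affine function $\ell$, choose $\gamma_0\in SA_d$ with first coordinate $\ell$. Take $\gamma=\operatorname{diag}(\Lambda,\Lambda^{-1},1,\dots,1)\gamma_0$ and $v=\Lambda^{-2}v_0$, and let $\Lambda\to\infty$. This shows that $(0,\ell^2v_0)\in\overline{\mathcal C}$ for every $v_0$. Hence $\overline{\mathcal C}$ contains the subspace $\{0\}\times\mathcal P_2$ and is invariant under translation by it. It also projects onto $\mathbb R^d$, so it is the whole space. A dense convex subset of a finite-dimensional space is the whole space, which proves the claim.

Now let $g$ be the time-one map, defined on $K$, of a piecewise constant field $\bar Q_t\in\mathcal P_2$. Put $Q_t=t_0^{-1}\bar Q_{t/t_0}$ for $t\le t_0$ and $Q_t=0$ afterwards. On each interval of constancy, write $(0,Q_t/(\kappa\sigma_w^2))$ as a finite convex combination of pairs $(v(\gamma),q(\gamma))$. Let the loop $\Gamma^n$ cycle $n$ times through these $\gamma$, resting at each for a time proportional to its weight. Let it spend total time at most $1/n$ in transit, inside a compact set independent of $n$.

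For every positive continuous $s$, the time integral of the field (6) converges to $\int_0^ts(u)Q_u\,du$ as $n\to\infty$, with bounded variation. As $t_0\to0$, the flow of $sQ$ converges to $g$ on $K$, because $s(0)=1$. Take limits in the order $L\to\infty$, $n\to\infty$, $t_0\to0$. Since $G_L=s_L(\mathrm{id}+o(1))$, we obtain $\min_\pi\|F^\pi-s_Lg\|_K\to0$ in probability.

By Lemma B.1, $s_Lg$ is therefore reachable for every orientation-preserving diffeomorphism $g$. Apply this to $g/s$ for all $s$ in a fine finite grid, and select the grid point nearest to $s_L$. Since $\log s_L$ is tight, $g$ is reachable.

**Necessity.** If $k_L\not\to\infty$, pass to a subsequence on which $k$ is constant. For a large integer $R$, let $\mathbb Q$ be the law obtained by adding $-R\delta I$ to every $W_l$. Then $\mathbb E(d\mathbb Q/d\mathbb P)^2=e^{dR^2/\sigma_w^2}$. By Cauchy–Schwarz, events of $\mathbb Q$-probability at least $1/2$ have $\mathbb P$-probability bounded away from zero.

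Cut the network into $R$ stretches of about $L/R$ layers, each made of whole windows. Under $\mathbb Q$, the product of the first $n$ linearized layers of a stretch in the original order, followed by dilation by $(1-R\delta^2)^{-n}$, is a martingale. Its distance from the identity has fourth moment $O(R^{-2})$. So with probability $1-O(R^{-1/2})$ all these martingales stay within $R^{-1/8}$ of the identity.

By the law of large numbers and the expansion used in Lemma A.3, w.h.p. any reordering changes the partial products in a stretch by $O(k/R)$. In the frame started at the beginning of the stretch, the increments (5) have total size $O(1/R)$ as long as $|z|\le2$. For large $R$ and $L$, with $\mathbb Q$-probability at least $1/2$, every stretch in every admissible order therefore maps the unit ball into the ball of radius $e^{-1}+O(R^{-1/8})<1$. On this event $|F^\pi(0)|\le1$ for all $\pi$. Hence translation by $2e_1$ is not reachable. □

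For the cubic type we need cancellation in (5), uniformly over reorderings. For a sequence on an interval of indices, put

$$[\xi]=\max_{a<b}\frac{|\xi_b-\xi_a|}{\sqrt{(b-a)/L}},$$

and write $[\Sigma p]$ for this seminorm of the partial sums of a sequence $p_l$.

**Lemma B.2.** *For any bounded bilinear product,*

$$\Big|\sum_{a<l\le b}(\xi_{l-1}-\xi_a)(Y_l-Y_{l-1})\Big|\le C\log L\,[\xi][Y]\,\frac{b-a}L .$$

*Proof.* Call the sum $I(a,b)$. Then $I(a,a+1)=0$ and $I(a,b)=I(a,m)+I(m,b)+(\xi_m-\xi_a)(Y_b-Y_m)$. Bisect repeatedly. Each of the $O(\log L)$ generations contributes at most $C[\xi][Y](b-a)/L$. □

The fields $V_l^j$, $j=1,3,5$, are centred. By Hoeffding's inequality and a union bound over intervals, w.h.p. $[\Sigma\,\delta V^j]=\tilde O(1)$ in the original order. Reordering changes each partial sum by $\tilde O(\delta)$, so the bound holds for every $\pi$. We work on this event, and on the event that $|\log s_l|\le\log\log L$ for all $l$ and $\pi$, which also holds w.h.p. The next lemma is deterministic there, and its errors are uniform.

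**Lemma B.3** (Moving Frame). *Let $\phi$ be of cubic type, and let $\hat G_l$ be a frame with $0<\det\hat A_l=\tilde O(1)$ for $a\le l\le b$.*

*(a) Suppose that $\rho(\hat G_l)\le L^{1-c}$ on $[a,b]$ for a fixed $c>0$, and that $z_a$ or $z_b$ is $O(1)$. Then $z_b=z_a+o(1)$.*

*(b) Suppose that $\hat G_l=B_le^{\tau_lU}$ on $[a,b]$, with $U$ as in Lemma A.1, $\|B_l^{\pm1}\|=\tilde O(1)$ and $0\le\tau_l\le\log L/(3u_1-u_d)$. Let $\theta_l$ be the coefficient of $x_1^3e_d$ in*

$$\kappa\delta^3\sum_{a<i\le l}\hat A_i^{-1}V_{\pi(i)}^3\circ\hat G_{i-1}.$$

*If $z_a$ and $\max_l|\theta_l|$ are $O(1)$, then $z_b=S_{\theta_b}(z_a)+o(1)$.*

*Proof.* Since $U$ is traceless, $u_1>0>u_d$. So in both cases $\rho(\hat G_l)=\tilde O(L)$. As $\|\hat A_l^{-1}\|\ge(\det\hat A_l)^{-1/d}$, this gives $\|\hat G_l\|=\tilde O(L^{1/3})$. Write $\psi(y)=\kappa y^3+\kappa'y^5+O(|y|^7)$. While $z_{l-1}$ is bounded, (5) reads $z_l-z_{l-1}=p_l(z_{l-1})+r_l$, where

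$$p_l=\hat A_l^{-1}\big(\kappa\delta^3V_{\pi(l)}^3+\kappa'\delta^5V_{\pi(l)}^5\big)\circ\hat G_{l-1},\qquad r_l=\tilde O(\delta^7L^{7/3})=\tilde O(L^{-7/6}).$$

We first estimate the partial sums of $p_l$. Cut $[a,b]$ into $\tilde O(1)$ intervals of at most $L(\log L)^{-C_0}$ steps. On one of them, starting at $a'$, put $C_l=G_lG_{a'}^{-1}$, so that $C_l-C_{l-1}=\delta V_{\pi(l)}C_{l-1}$. Lemma B.2 gives

$$[C]\le\tilde O(1)\big(1+(\log L)^{-C_0/2}[C]\big).$$

For $C_0$ large this implies $[C]=\tilde O(1)$ and $\|C_l-\mathrm{id}\|\le1/2$. By Lemma B.2 again, the partial sums $Q^{(j)}$ of $\delta(\nabla C_l)^{-1}V_{\pi(l)}^j\circ C_{l-1}$ have seminorm $\tilde O(1)$ for $j=3,5$. Here replacing $\nabla C_l$ by $\nabla C_{l-1}$ costs only $\tilde O(\delta^2)$ per step. On this interval the partial sums of $p_l$ equal

$$\kappa\delta^2\,\hat G_{a'}^*Q^{(3)}+\kappa'\delta^4\,\hat G_{a'}^*Q^{(5)}.$$

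The second term has seminorm $\tilde O(\delta^4L^{5/3})=\tilde O(L^{-1/3})$. In case (a) the first has seminorm $\tilde O(L^{-c})$.

In case (b), $(e^{\tau U})^*$ multiplies the monomial $x^\alpha e_i$ by $e^{\tau(\alpha\cdot u-u_i)}$. Among monomials of degree at most three, $\alpha\cdot u-u_i$ attains its maximum $3u_1-u_d$ only at $x_1^3e_d$. Therefore $[\theta]=\tilde O(1)$, and all other coefficients of the first term have polynomially small seminorm.

Set $\theta\equiv0$ in case (a), and concatenate the intervals. In both cases, for some $c'\in(0,1/6)$,

$$z_l-z_{l-1}=(\theta_l-\theta_{l-1})z_{l-1,1}^3e_d+\tilde p_l(z_{l-1})+r_l,\qquad[\Sigma\tilde p]\le L^{-c'}.$$

Consider any subinterval on which $z$ stays in a fixed ball, and let $\zeta$ be the partial sums of $\tilde p_l(z_{l-1})+r_l$. The first coordinate of $z$ has the same increments as that of $\zeta$. Lemma B.2 yields

$$[\zeta]\le\tilde O(L^{-c'})(1+[z]),\qquad[z]\le\tilde O(1)(1+[\zeta]).$$

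Hence $[z]=\tilde O(1)$ and $[\zeta]=\tilde O(L^{-c'})$. If the subinterval starts at $a$, one more application of Lemma B.2 gives

$$z_l=z_a+\theta_lz_{a,1}^3e_d+\tilde O(L^{-c'}).$$

A step from a bounded $z_{l-1}$ has size $\tilde O(\delta)$. So $z$ cannot leave a sufficiently large fixed ball, and this formula holds up to $l=b$.

It remains to treat case (a) when $z_b$ is bounded. Since $\phi$ is Lipschitz, $|x_{l-1}|\le2|x_l|+1$ for large $L$. By (5), a step therefore has size $\tilde O(\delta)$ also when only $z_l$ is known to be bounded. The same argument now runs backwards from $b$. □

*Proof of Theorem 2.2.* **(i)** Replacing $k$ by a multiple enlarges $\mathfrak S_k$, so we may assume $k\asymp\log L$ while keeping the hypothesis. Let $n=\lfloor L/2\rfloor$. By Lemma A.3 there is $c>0$ such that, w.h.p. and for all $\pi$,

$$\rho(G_l)\le L^{1-c}\quad(l\le n),\qquad\rho(G_lG_L^{-1})\le L^{1-c}\quad(l\ge n).$$

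Suppose $\|F^\pi\|_K\le R$ and take an input $x\in K$. Apply Lemma B.3(a) on $[0,n]$ in the frame $G_l$, and on $[n,L]$ in the frame $G_lG_L^{-1}$. We get

$$G_n^{-1}x_n=x+o(1),\qquad G_LG_n^{-1}x_n=F^\pi(x)+o(1).$$

Thus $F^\pi(x)=G_L(x+o(1))+o(1)$. Evaluate this at the two ends of the diameter of $K$ along the top singular direction of $A_L$. It follows that $\|A_L\|=O(1)$, and therefore $\|F^\pi-G_L\|_K=o(1)$, uniformly in $\pi$.

**(ii)** Choose $(U,P)$ from Lemma A.1 so that $T=\log L/(3u_1-u_d)$ satisfies $\limsup 2mT/k<1$. We build a path $\Gamma$ from two kinds of pieces.

A *move* multiplies $\Gamma$ on the left by $g_j$, along a fixed path in $SA_d$ at bounded speed. An *excursion* with parameter $q$ has three stages:

1. use $\omega=(U,P)$ for a time $T/k$;
2. multiply on the left by $(\mathrm{id},(q/\kappa)x_1^3e_d)$, along its one-parameter subgroup at bounded speed;
3. use $\omega=-(U,P)$ for a time $T/k$.

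Alternate the moves $g_0,\dots,g_m$ with the excursions $q_1,\dots,q_m$. The time left for the stages at bounded speed is bounded below, so the path fits in $[0,1]$. Take the reordering given by Lemma A.2.

During a move, $\rho(G_l)=\tilde O(1)$. By Lemma B.3(a), $G_l^{-1}x_l$ changes by $o(1)$, provided it is initially bounded.

Consider an excursion that starts at time $t_0$. Put $\hat\Gamma_t=\Gamma_t\Gamma_{t_0}^{-1}$ and

$$\hat M_l=M_l\Gamma_{t_0}^{-1}=D_lE_l\hat\Gamma_{l/L}.$$

Dilations commute with $U$, so the affine part of $\hat\Gamma$ is $e^{\tau U}$, where $\tau$ rises from $0$ to $T$ and returns to $0$. The affine part $\hat G_l$ of $\hat M_l$ is therefore a frame as in Lemma B.3(b). By (3), $\theta_l$ is the coefficient of $x_1^3e_d$ in $\kappa\delta^2(N(\hat M_l)-N(\hat M_a))$, where $a$ is the first index of the excursion. Again by (3),

$$N(\hat M_l)=N(\hat\Gamma_{l/L})+(e^{\tau_lU})^*N(E_l).$$

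The last term contributes $o(1)$ to $\theta_l$, because $\delta^2e^{\tau_l(3u_1-u_d)}\le1$ and $E_l\to\mathrm{id}$. In stages 1 and 3, the derivative of $N(\hat\Gamma)$ is $\pm k(e^{\tau U})^*D_{l(t)}^*P$, which does not contain $x_1^3e_d$. Stage 2 adds $(qL/\kappa)x_1^3e_d$ to $N(\hat\Gamma)$. Hence $\theta$ stays bounded and ends at $q+o(1)$.

Let $\gamma_l$ be the affine part of $\Gamma_{l/L}$, and consider $y_l=\gamma_lG_l^{-1}x_l$ at the ends of the pieces. We have shown that, up to $o(1)$, a move applies $g_j$ to $y$ and an excursion applies $S_q$. By induction over the pieces, $y_L=g(x)+o(1)$ uniformly for $x\in K$. Since $M_L=D_LE_L\Gamma_1$, we conclude that $x_L=s_L(g(x)+o(1))$ in probability.

**(iii)** Part (ii) now holds for every $m$, and Lemma B.1 applies. □

*Proof of Proposition 2.3.* We have

$$\operatorname{tr}(H[W',W])=\sum_{a<b}(H_{aa}-H_{bb})(W_{ba}W'_{ab}-W_{ab}W'_{ba}). \tag{7}$$

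So half the sum in (2) is a weighted sum of the signed areas of the planar walks with steps $(W_{ba},W_{ab})$, each closed by its chord. The pair $(1,d)$ has weight $4$.

Such a closed curve has length $(1+o(1))n\sigma_w\sqrt{\pi/2}$ in every order. By the isoperimetric inequality, its signed area is at most $(1+o(1))n^2\sigma_w^2/8$. Sorting the steps by angle attains this value, since the rescaled walk then converges to a circle. These limits also hold in expectation, because the areas divided by $n^2$ are dominated by $Cn^{-1}\sum|W_i|^2$. Thus $\beta=\sigma_w^2/2$ for $d=2$. For general $d$, sorting by the pair $(1,d)$ leaves the other areas centred, so $\beta\ge\sigma_w^2/2$.

For the upper bound, (7) is at most $4|W||W'|$ in Frobenius norm. Let $S$ be a set of $pn$ indices, $\Theta$ a matrix of norm one and $t>0$. Jensen's inequality gives

$$\frac1{pn}\sum_{i\in S}\langle\Theta,W_i\rangle\le\frac1t\log\Big(\frac1{pn}\sum_{i\le n}e^{t\langle\Theta,W_i\rangle}\Big).$$

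Apply the uniform law of large numbers in $\Theta$ and optimize $t$. For fixed $p$ we obtain, uniformly in $S$,

$$\Big|\sum_{i\in S}W_i\Big|\le(1+o(1))\,\sigma_w\,pn\sqrt{2\log(1/p)}.$$

Take $n$ a power of two and bisect the ordered list repeatedly. The pairs first separated at generation $r$ form $2^{r-1}$ brackets of two such sums, with $p=2^{-r}$. They contribute at most $2\sigma_w^2r2^{-r}\log2$ to (2). The pairs not separated after $r_0$ generations contribute $O(2^{-r_0})$, by Cauchy–Schwarz. Summing over $r$ gives $\beta\le4\sigma_w^2\log2<3\sigma_w^2$. □
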